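\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\fF}{\mathfrak F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Gramian synthesis for control-affine systems:\\ a short proof and a corrected optimality statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

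\begin{abstract}
We give a short proof of the Gramian fixed-point synthesis theorem of Tamekue and Ching for $\dot x=N_t(x)+B(t,x)u$, where the drift has bounded first and second derivatives and the input matrix is bounded with bounded derivative. As they do, we assume that the synthesis map preserves a nonempty class of controls with uniformly coercive Gramian. We replace their condition on the iterates of this map by a weaker explicit inequality $\kappa<1$. One orthogonal decomposition then shows that the map is a contraction in the energy norm. Its fixed point steers the system and satisfies an energy identity, and its energy is at most $1+\kappa^2/2$ times that of any bounded steering control. Their further assertion, that an orthogonality condition makes the fixed point the unique minimum-energy feasible control, needs a qualification: we give a planar counterexample. We prove that it holds exactly when the minimizers on the boundary of the coercivity class, if there are any, satisfy the Lagrange multiplier rule.
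\end{abstract}

\noindent\textbf{Key words.} Control-affine systems; controllability Gramians; pseudoinverses; contraction principle; minimum-energy control.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93C10, 49K15, 47H10.

\section{Introduction}\label{s:intro}
We consider the problem of steering the system
\begin{equation}\tag{$\Sigma$}\label{eq:sys}
\dot x(t)=N_t(x(t))+B(t,x(t))\,u(t),\qquad x(t_0)=x^0,\quad t\in[t_0,T],
\end{equation}
with state $x(t)\in\R^d$ and control $u(t)\in\R^k$, to a prescribed target $x^1$ at time $T$. For a linear system with invertible controllability Gramian, the steering control of least energy is given by a closed formula \cite{KHN}.

A classical way to use that formula for nonlinear systems is to freeze the nonlinearity along a trajectory, solve the resulting linear problem, and look for a fixed point. Topological fixed-point theorems are used in this way in \cite{DK,Lukes} and \cite[Theorem~3.40]{Coron}, and a contraction argument for bilinear systems is given in \cite{WL}. The closest work to ours is that of Tamekue and Ching \cite{TC}. They write the endpoint condition as $L_uu=y$, where $L_u$ is a linear operator depending on the trajectory of $u$, and iterate the synthesis map $\cS(u)=L_u^*(L_uL_u^*)^{-1}y$. Their main result, \cite[Theorem~3.15]{TC} together with \cite[Theorem~3.10]{TC}, gives a steering fixed point under a self-mapping condition and a contractivity condition on the iterates. It also asserts that this fixed point minimizes the energy when an orthogonality condition holds. The construction is implemented in \cite{YTCC}, and the same proof scheme is applied to a second synthesis map in \cite{TYC}.

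The proof in \cite{TC} works in $L^\infty$. It dominates differences of $\cS$ by a Volterra operator plus a rank-one operator, bounds the powers of this sum by a recursion, and finds their growth rate with the Krein--Rutman theorem. It also factorizes the linearized flow and compares several right inverses. We need none of these steps. Since $\cS(u)$ is the solution of least $L^2$ norm of a linear equation, we work in $L^2$, where $\cS(u)-\cS(v)$ has two orthogonal components that can each be bounded in one line. This decomposition is due to Wedin \cite{Wedin}, in the perturbation theory of pseudoinverses.

Our results, under Assumption~\ref{ass} and on a nonempty invariant coercivity class, are as follows.
\textit{(i) Synthesis:} $\cS$ has an explicit Lipschitz constant $\kappa$ in $L^2$. If $\kappa<1$, all the synthesis conclusions of \cite[Theorem~3.15]{TC} hold. The condition of \cite{TC} implies $\kappa<1$. (Its constants are written out there for one of the two time directions; for the other we use those given by the same estimate.)
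\textit{(ii) Near optimality:} If $\kappa<1$, the fixed point has minimal energy up to the factor $1+\kappa^2/2$, with no orthogonality condition.
\textit{(iii) A counterexample:} The optimality assertion of \cite[Theorem~3.15]{TC} is false as stated. Its proof applies the multiplier rule for the endpoint constraint alone, although the feasible set also carries an amplitude constraint and a coercivity constraint.
\textit{(iv) Optimality:} For $\kappa<1$, we show that the amplitude constraint is harmless and that the invertibility hypothesis of \cite{TC} holds automatically at minimizers. The assertion is then true if and only if the multiplier rule holds at the minimizers on the boundary of the coercivity class. In particular it is true when this class is all of $L^\infty$.

Section~\ref{s:flow} recalls standard facts about the drift flow. Section~\ref{s:main} states the results, derives the main theorem, compares the hypotheses, and gives the counterexample. Section~\ref{s:conclusion} concludes, and the remaining proofs are in Appendix~\ref{app}. References to \cite{TC} are to the arXiv version. We use none of its results, and we do not treat its extension to modulated drifts \cite[Section~4]{TC}.

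\begin{notation}
We put $\Delta:=T-t_0$ and write $L^p$ for $L^p((t_0,T);\R^k)$, with norm $\|\cdot\|_p$. The energy of $u$ is $\|u\|_2^2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm between Hilbert spaces. Adjoints and orthogonality refer to $L^2$. The interior and boundary of a set of controls refer to $L^\infty$.
\end{notation}

\begin{assumption}\label{ass}
The maps $N_t(x)$ and $B(t,x)$ are measurable in $t$, and $t\mapsto N_t(0)$ is bounded. In the variable $x$, the drift $N_t$ is $C^2$ and $B$ is $C^1$. There are constants $\Lambda_1,\Lambda_2>0$ and $L_B\ge0$ such that, for all $(t,x)$,
\[
\|DN_t(x)\|\le\Lambda_1,\quad \|D^2N_t(x)\|\le\Lambda_2,\quad \|B(t,x)\|\le\|B\|_\infty<\infty,\quad \|D_xB(t,x)\|\le L_B .
\]
\end{assumption}

These are the standing assumptions of \cite[Section~3]{TC}. For $u\in L^\infty$, they give a unique solution $x_u$ of \eqref{eq:sys} on $[t_0,T]$.

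\section{Prerequisites on the drift flow}\label{s:flow}
Let $\Phi_{s,t}$ be the flow of $N_t$ from time $s$ to time $t$. Fix $\tau\in\{t_0,T\}$; these are the cases $i=1,2$ of \cite{TC}. Set
\[
F(t,x):=D\Phi_{t,\tau}(x)\,B(t,x),\qquad F_u(t):=F(t,x_u(t)).
\]
Let $\sigma=|t-\tau|$. Gronwall's lemma, applied to the variational equation, bounds $D\Phi_{t,\tau}$ by $e^{\Lambda_1\sigma}$ and its Lipschitz constant by $\Lambda_2\int_0^\sigma e^{\Lambda_1(\sigma-r)}e^{2\Lambda_1r}\,dr$. Hence
\begin{equation}\label{eq:F}
\|F(t,x)\|\le b,\qquad \|F(t,x)-F(t,x')\|\le \ell\,e^{\Lambda_1(|t-\tau|-\Delta)}\,|x-x'|,
\end{equation}
where
\[
b:=\|B\|_\infty e^{\Lambda_1\Delta},\qquad
\ell:=e^{\Lambda_1\Delta}\Big(L_B+\|B\|_\infty\frac{\Lambda_2}{\Lambda_1}\big(e^{\Lambda_1\Delta}-1\big)\Big).
\]

The curve $\xi(t):=\Phi_{t,\tau}(x_u(t))$ is Lipschitz. Differentiating $x_u(t)=\Phi_{\tau,t}(\xi(t))$ gives $B(t,x_u)u=D\Phi_{\tau,t}(\xi)\dot\xi$ almost everywhere, that is, $\dot\xi=F_uu$. This yields the classical variation formula
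\begin{equation}\label{eq:var}
\Phi_{T,\tau}(x_u(T))-\Phi_{t_0,\tau}(x^0)=\int_{t_0}^TF_u(t)\,u(t)\,dt .
\end{equation}

We also use the standard fact that $u\mapsto x_u(T)$ is $C^1$ on $L^\infty$ (cf.\ \cite[Section~3.2]{BP}). Its derivative is $h\mapsto\int_{t_0}^TR_u(T,t)B(t,x_u(t))h(t)\,dt$, where $R_u$ is the transition matrix of the linearization along $x_u$, and so it extends continuously to $L^2$. Indeed, $e=x_v-x_u$ solves $\dot e=A_{u,v}e+B(t,x_v)(v-u)$, where $A_{u,v}(t)$ is the mean of $D_x[N_t+B(t,\cdot)u(t)]$ over the segment from $x_u(t)$ to $x_v(t)$. By dominated convergence, $A_{u,v}$ depends continuously on $(u,v)$ in the $L^1$ norm.

\section{Gramian synthesis in the energy norm}\label{s:main}

\subsection{The synthesis map}
The objects in this subsection are those of \cite{TC}. Fix $x^0,x^1\in\R^d$ and $C>0$, and let $y:=\Phi_{T,\tau}(x^1)-\Phi_{t_0,\tau}(x^0)$. For $u\in L^\infty$, define $L_u:L^2\to\R^d$, the Gramian $\cN(u)$, and the endpoint defect $G(u)$ by
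\[
L_uh:=\int_{t_0}^TF_u(t)h(t)\,dt,\qquad \cN(u):=L_uL_u^*,\qquad G(u):=L_uu-y .
\]
By \eqref{eq:var}, $G(u)=\Phi_{T,\tau}(x_u(T))-\Phi_{T,\tau}(x^1)$. Thus $G$ is $C^1$ on $L^\infty$, and $u$ steers $x^0$ to $x^1$ if and only if $G(u)=0$. With $\zeta:=Cb|y|$, the coercivity class, the amplitude ball, their intersection and the feasible set are
\begin{align*}
\cF(C)&:=\{u\in L^\infty:\lambda_{\min}(\cN(u))\ge C^{-1}\}, & \cB&:=\{u\in L^\infty:\|u\|_\infty\le\zeta\},\\
\cF(y)&:=\cF(C)\cap\cB, & \fF&:=\{u\in\cF(y):G(u)=0\}.
\end{align*}
For $u\in\cF(C)$, put
\[
L_u^\dagger:=L_u^*\,\cN(u)^{-1},\qquad P_u:=L_u^\dagger L_u,\qquad \cS(u):=L_u^\dagger y .
\]
Then $L_uL_u^\dagger=\Id$, and $P_u$ is the orthogonal projection onto $\Ran L_u^*=(\ker L_u)^\perp$. Moreover,
\begin{equation}\label{eq:basic}
\|L_u^\dagger\|\le\sqrt C,\qquad \|v\|_\infty\le b\sqrt C\,\|v\|_2\quad\text{for all }v\in\Ran L_u^* .
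\end{equation}
The first bound follows from $(L_u^\dagger)^*L_u^\dagger=\cN(u)^{-1}$. For the second, $v=L_u^*\mu=F_u^\top\mu$ satisfies $\|v\|_\infty\le b|\mu|$ and $\|v\|_2^2\ge|\mu|^2/C$. In particular, $\|\cS(u)\|_2\le\sqrt C|y|$ and $\cS(u)\in\cB$.

\subsection{Synthesis and optimality results}
We introduce the constants
\begin{equation}\label{eq:kappa}
c:=\|B\|_\infty\,\ell\,e^{L_B\zeta\Delta+\Lambda_1(T-\tau)},\qquad
\omega:=\frac{c\Delta}{\sqrt2},\qquad
\kappa:=cC\Delta|y|=\sqrt2\,C\omega|y| .
\end{equation}
All that we need about the dependence of $L_u$ on $u$ comes from one Gronwall estimate. It is collected in the following lemma, proved in Section~\ref{app:lip}.

\begin{lemma}\label{lem:lip}
For $u\in\cB$ and $v\in L^\infty$,
\begin{gather}
\|F_u(t)-F_v(t)\|\le c\int_{t_0}^t|u-v|\,ds,\label{eq:lipF}\\
\|L_u-L_v\|\le\omega\|u-v\|_2,\qquad \|DG(u)-L_u\|\le\omega\|u\|_2 .\label{eq:lipL}
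\end{gather}
The sets $\cF(y)$ and $\fF$ are weakly sequentially compact in $L^2$.
\end{lemma}

The next estimate replaces the analysis of iterates in \cite{TC}. Its proof is in Section~\ref{app:contr}.

\begin{proposition}\label{pro:contr}
There is a constant $M$ such that, for all $u,v\in\cF(y)$,
\[
\|\cS(u)-\cS(v)\|_2\le\kappa\|u-v\|_2,\qquad \|\cS(u)-\cS(v)\|_\infty\le M\|u-v\|_2 .
\]
\end{proposition}

Two conditions on a control $\bar u\in\fF$ enter the optimality statement. The first is the orthogonality condition of \cite{TC}, and the second is the Lagrange multiplier rule:
\begin{gather}
\big\langle[L_{\bar u}DG(\bar u)^*]^{-1}y,\;DG(\bar u)h\big\rangle=0\qquad\text{for all }h\in\ker L_{\bar u},\tag{O}\label{eq:O}\\
\bar u\in\Ran DG(\bar u)^*.\tag{L}\label{eq:L}
\end{gather}
The following is proved in Section~\ref{app:min}.

\begin{proposition}\label{pro:min}
Let $\kappa<1$, and let $\bar u$ minimize the energy on $\fF$, with $\|\bar u\|_2\le\sqrt C|y|$. Then $L_{\bar u}DG(\bar u)^*$ is invertible. If $\bar u$ satisfies \eqref{eq:O}, then:
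\begin{enumerate}
\item $\bar u=\cS(\bar u)$ if and only if \eqref{eq:L} holds;
\item $\bar u=\cS(\bar u)$ whenever $\bar u$ is interior to $\cF(C)$.
\end{enumerate}
\end{proposition}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that $\cF(C)\neq\emptyset$, $\cS(\cF(C))\subset\cF(C)$ and $\kappa<1$.
\begin{enumerate}
\item The map $\cS$ has a unique fixed point $u_*$ in $\cF(y)$. From any starting point in $\cF(y)$, the Picard iterates converge to $u_*$ geometrically, in $L^2$ and in $L^\infty$. The control $u_*$ steers \eqref{eq:sys} from $x^0$ to $x^1$, and
\begin{equation}\label{eq:formula}
u_*(t)=B(t,x_{u_*}(t))^\top D\Phi_{t,\tau}(x_{u_*}(t))^\top\cN(u_*)^{-1}y,\qquad \|u_*\|_2^2=y^\top\cN(u_*)^{-1}y .
\end{equation}
\item Every $w\in L^\infty$ that steers $x^0$ to $x^1$ satisfies $\|u_*\|_2^2\le(1+\kappa^2/2)\|w\|_2^2$.
\item The energy attains its minimum on $\fF$, and $L_{\bar u}DG(\bar u)^*$ is invertible at every minimizer $\bar u$. Suppose that every minimizer satisfies \eqref{eq:O}. Then $u_*$ is the unique minimizer if and only if every minimizer on the boundary of $\cF(C)$ satisfies \eqref{eq:L}.
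\item No minimizer lies on that boundary if $\cF(C)=L^\infty$, or if $\lambda_{\min}(\cN(u_*))>(1+\kappa^2)^2/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We have $\cS(\cF(C))\subset\cF(y)$, so $\cF(y)$ is nonempty and invariant. It is closed in $L^2$ by Lemma~\ref{lem:lip}. By Proposition~\ref{pro:contr}, Banach's theorem gives $u_*$, and $\|\cS^{m+1}(u)-u_*\|_\infty\le M\kappa^m\|u-u_*\|_2$. The equation $u_*=L_{u_*}^\dagger y$ gives \eqref{eq:formula} and $L_{u_*}u_*=y$. Hence $u_*\in\fF$, and $u_*$ steers $x^0$ to $x^1$.

2. Put $h=w-u_*$. Since $L_{u_*}u_*=y=L_ww$, we have $\langle u_*,h\rangle=\langle\cN(u_*)^{-1}y,(L_{u_*}-L_w)w\rangle$. Therefore \eqref{eq:lipL} gives
\begin{equation}\label{eq:gap}
\|w\|_2^2-\|u_*\|_2^2=\|h\|_2^2+2\langle u_*,h\rangle\ \ge\ \|h\|_2^2-\sqrt2\,\kappa\|h\|_2\|w\|_2\ \ge\ -\tfrac{\kappa^2}{2}\|w\|_2^2 .
\end{equation}

3. A minimizer exists because $\fF$ is nonempty and weakly sequentially compact, and the norm is weakly lower semicontinuous. Every minimizer satisfies $\|\bar u\|_2\le\|u_*\|_2\le\sqrt C|y|$. The claim now follows from Proposition~\ref{pro:min}, because $\bar u=\cS(\bar u)$ is equivalent to $\bar u=u_*$.

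4. The first case is clear. In the second, \eqref{eq:gap} with $w=\bar u$ gives $\|\bar u-u_*\|_2\le\sqrt{2C}\,\kappa|y|$, so that $\|L_{\bar u}-L_{u_*}\|\le\kappa^2/\sqrt C$. Hence $\|L_{\bar u}^*\mu\|_2>1/\sqrt C$ for every unit vector $\mu$, that is, $\lambda_{\min}(\cN(\bar u))>1/C$. By \eqref{eq:lipL}, this inequality persists near $\bar u$.
\end{proof}

\subsection{Comparison with the condition on iterates}\label{ss:compare}
In place of $\kappa<1$, the hypothesis of \cite[Theorem~3.15]{TC} is that $\varrho_m:=K^m\gamma_m(p)<1$ for some $m\ge1$. For $\tau=T$, the constants of \cite[Section~A.3]{TC} read, in our notation,
\[
\alpha_1=2C^2b^2c|y|,\quad \alpha_2=Cce^{\Lambda_1\Delta}|y|,\quad K=\alpha_1\Delta^2+\alpha_2\Delta,\quad Kp=\alpha_1\Delta^2 .
\]
Moreover $\gamma_m(p)=z_m(1)$, where $z_0\equiv1$ on $[0,1]$ and
\[
z_{m+1}(s)=(1-p)\int_0^sz_m(r)\,dr+p\int_0^1(1-r)z_m(r)\,dr .
\]
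Dropping the first term gives $z_m\ge(p/2)^m$ by induction. Also, $\cF(C)\neq\emptyset$ forces $C^{-1}\le b^2\Delta$. Thus
\[
\varrho_m\ \ge\ \big(\alpha_1\Delta^2/2\big)^m=\big(Cb^2\Delta\cdot\kappa\big)^m\ \ge\ \kappa^m ,
\]
so $\varrho_m<1$ implies $\kappa<1$. The new condition is weaker by at least the factor $Cb^2\Delta$, which is large when the Gramian is ill conditioned.

For $\tau=t_0$, the constants are left to analogy in \cite{TC}. The coefficient $\alpha_1$ there is the contribution of the bound $bC^2|y|\,\|\cN(u)-\cN(v)\|$. Since $\|\cN(u)-\cN(v)\|\le2b\int_{t_0}^T\|F_u-F_v\|\,dt$, estimate \eqref{eq:lipF} again gives $\alpha_1=2C^2b^2c|y|$, and the same implication follows.

\begin{remark}
Whatever values are given to these constants, the hypotheses of \cite[Theorem~3.15]{TC} say that some iterate of $\cS$ is a strict contraction of $\cF(y)$ in $L^\infty$ and, for the optimality part, that $L_uDG(u)^*$ is invertible on $\cF(C)$. Under these hypotheses alone, Banach's theorem gives $u_*$ and Picard convergence directly. Our proofs of steering, of \eqref{eq:formula}, of the existence of a minimizer and of Proposition~\ref{pro:min}(1) then apply unchanged, since they make no other use of $\kappa$. So, given \eqref{eq:O} at the minimizers, $u_*$ is still the unique minimizer exactly when they all satisfy \eqref{eq:L}.
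\end{remark}

\subsection{The boundary condition cannot be omitted}
In the following example all the hypotheses of \cite[Theorem~3.15]{TC} hold, and \eqref{eq:O} holds on the whole of $\cF(C)$, yet $u_*$ is not a minimizer. The example plays no role in the proof of Theorem~\ref{thm:main}.

\begin{example}\label{ex}
Let $\varepsilon>0$ be small and put $\delta=5\varepsilon^2$. Take $d=k=2$, $[t_0,T]=[0,3]$, $N_t=0$, $\Lambda_1=\Lambda_2=\varepsilon$, $x^0=0$, $x^1=y=(3,0)^\top$ and $C=1/3$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
\psi(t,x):=\mathbf 1_{[1,2]}(t)\,\chi\Big(\frac{x_1-t}{\varepsilon}\Big),\qquad
B:=\operatorname{diag}\big(1+\delta\psi,\ 1-\delta\psi(1-\psi)\big).
\]
Then $L_B=O(\varepsilon)$ and $c=O(\varepsilon)$. Hence $\kappa=O(\varepsilon)$ and $\varrho_1\le K=O(\varepsilon)$, so both contractivity conditions hold.

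The Gramian is diagonal. Its first entry is at least $3$. Its second entry is at most $3$, with equality only when $\psi\in\{0,1\}$ almost everywhere along the trajectory. By continuity, $\cF(C)=\cF_0\cup\cF_1$, where $\cF_j$ consists of the controls with $\psi(t,x_u(t))=j$ for all $t\in[1,2]$. Since $\chi'$ vanishes wherever $\chi\in\{0,1\}$, we have $D_xB=0$ along these trajectories. So $DG(u)=L_u$ on $\cF(C)$. The invertibility hypothesis and \eqref{eq:O} therefore hold throughout $\cF(C)$.

On $\cF_0$ we have $\cS(u)=(1,0)^\top$. On $\cF_1$ we have $\cS(u)=\beta\,(1+\delta\mathbf 1_{[1,2]},0)^\top$ with $\beta=3/(2+(1+\delta)^2)<1$. Under either control, $x_1(t)-t\le2\delta+\delta^2<\varepsilon$ on $[1,2]$. Thus $\cS(\cF(C))\subset\cF_0$, and $u_*=(1,0)^\top$ has energy $3$.

Now let $w=(w_1,0)^\top$, where $w_1$ equals $1+2\varepsilon$, $(1+\delta)^{-1}$ and $1-2\varepsilon$ on $(0,1)$, $(1,2)$ and $(2,3)$, respectively. Its trajectory has $x_1(t)=t+2\varepsilon$ on $[1,2]$ and ends at $x^1$. So $w\in\cF_1$, and $\|w\|_\infty=1+2\varepsilon<(1+\delta)e^{3\varepsilon}=\zeta$. Hence $w\in\fF$, but
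\[
\|w\|_2^2=2+8\varepsilon^2+(1+5\varepsilon^2)^{-2}=3-2\varepsilon^2+O(\varepsilon^4)<\|u_*\|_2^2 .
\]
Since $\kappa=O(\varepsilon)$, this also shows that the order $\kappa^2$ in Theorem~\ref{thm:main}(2) cannot be improved.
\end{example}

\section{Conclusion}\label{s:conclusion}
On a nonempty invariant coercivity class and for $\kappa<1$, Gramian synthesis rests on one inequality, $\|L_u-L_v\|\le\omega\|u-v\|_2$, and on the orthogonal projection $P_u$. Together they give the contraction and the near optimality of the fixed point. Under the orthogonality condition they also give exact optimality, provided the minimizers are interior to the coercivity class or satisfy the multiplier rule. Example~\ref{ex} shows that this proviso is needed, and Theorem~\ref{thm:main}(4) gives a test for it that involves only the computed fixed point.

\appendix
\section{Proofs of the auxiliary results}\label{app}

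\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}
Put $r(t):=\int_{t_0}^tB(s,x_v(s))(u-v)(s)\,ds$. Subtracting the equations for $x_u$ and $x_v$, and using only $\|u\|_\infty\le\zeta$, we get
\[
|x_u(t)-x_v(t)|\le|r(t)|+(\Lambda_1+L_B\zeta)\int_{t_0}^t|x_u-x_v|\,ds .
\]
Gronwall's lemma gives $|x_u(t)-x_v(t)|\le e^{(\Lambda_1+L_B\zeta)(t-t_0)}\max_{[t_0,t]}|r|$. We combine this with \eqref{eq:F} and the inequality $|t-\tau|-\Delta+(t-t_0)\le T-\tau$ to obtain
\begin{equation}\label{eq:gron}
\|F_u(t)-F_v(t)\|\le\ell\,e^{L_B\zeta\Delta+\Lambda_1(T-\tau)}\max_{[t_0,t]}|r| .
\end{equation}
This implies \eqref{eq:lipF}. By the Cauchy--Schwarz inequality,
\[
\|L_u-L_v\|^2\le\int_{t_0}^T\|F_u-F_v\|^2\,dt\le c^2\|u-v\|_2^2\int_{t_0}^T(t-t_0)\,dt=\omega^2\|u-v\|_2^2 .
\]
For $h\in L^\infty$ we have $G(u+\theta h)-G(u)=\theta L_{u+\theta h}h+(L_{u+\theta h}-L_u)u$. Dividing by $\theta$ and letting $\theta\to0$ gives $|(DG(u)-L_u)h|\le\omega\|h\|_2\|u\|_2$. By density, this completes the proof of \eqref{eq:lipL}.

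The ball $\cB$ is bounded, closed and convex in $L^2$, hence weakly sequentially compact. Let $u_n\rightharpoonup v$ in $\cB$. The corresponding functions $r_n$ are uniformly Lipschitz and tend to $0$ pointwise, hence uniformly. By \eqref{eq:gron}, $L_{u_n}\to L_v$ in norm. Therefore $\cN(u_n)\to\cN(v)$ and $L_{u_n}u_n\to L_vv$, so the conditions defining $\cF(y)$ and $\fF$ pass to the limit.\qed

\subsection{Proof of Proposition~\ref{pro:contr}}\label{app:contr}
Let $E:=L_u-L_v$ and $h:=\cS(u)-\cS(v)$. Following \cite{Wedin}, we split $h$ by means of $P_u$. Since $L_u\cS(u)=y=L_v\cS(v)$ and $(\Id-P_u)L_u^*=0$,
\[
P_uh=-L_u^\dagger E\,\cS(v),\qquad (\Id-P_u)h=(\Id-P_u)E^*\cN(v)^{-1}y .
\]
By \eqref{eq:basic}, each of these orthogonal components has norm at most $C|y|\,\|E\|$. Hence
\[
\|h\|_2\le\sqrt2\,C|y|\,\omega\|u-v\|_2=\kappa\|u-v\|_2 .
\]
For the second estimate, write $\cS(u)=F_u^\top\cN(u)^{-1}y$. On $\cF(y)$ with the $L^2$ metric, the map $u\mapsto F_u$ is bounded and Lipschitz for the supremum norm, by \eqref{eq:F} and \eqref{eq:lipF}. The map $u\mapsto\cN(u)^{-1}$ is then also bounded and Lipschitz, because $\|\cN(u)^{-1}\|\le C$. So their product is Lipschitz.\qed

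\subsection{Proof of Proposition~\ref{pro:min}}\label{app:min}
Write $L=L_{\bar u}$, $P=P_{\bar u}$, $D=DG(\bar u)$ and $s=\cS(\bar u)$. Since $L\bar u=y$, we have $s=P\bar u$. By \eqref{eq:basic} and \eqref{eq:lipL},
\begin{equation}\label{eq:small}
\|L^\dagger\|\,\|D-L\|\le C\omega|y|=\kappa/\sqrt2<1 .
\end{equation}
Hence $DL^\dagger=\Id+(D-L)L^\dagger$ is invertible, and so are $DL^*$ and its transpose $LD^*$.

Condition \eqref{eq:O} says that $q:=D^*(LD^*)^{-1}y$ is orthogonal to $\ker L$. Then $q=Pq=L^\dagger y=s$, so
\begin{equation}\label{eq:s}
s\in\Ran D^* .
\end{equation}

1. If $\bar u=s$, then \eqref{eq:L} is \eqref{eq:s}. Conversely, \eqref{eq:L} and \eqref{eq:s} give $\bar u-s\in\Ran D^*\cap\ker L$. This space is $\{0\}$ because $LD^*$ is invertible.

2. Let $v:=L^*(DL^*)^{-1}D\bar u$ and $z:=\bar u-v$. Then $Dz=0$, and
\[
v=s-Pz,\qquad \bar u=s+(\Id-P)z .
\]
Both sums are orthogonal, since $\langle s,Pz\rangle=\langle s,z\rangle=0$ by \eqref{eq:s}. Moreover $Pz=L^\dagger(L-D)z$, so \eqref{eq:small} gives
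\[
\|\bar u\|_2^2-\|v\|_2^2=\|z\|_2^2-2\|Pz\|_2^2\ \ge\ (1-\kappa^2)\|z\|_2^2 .
\]
Suppose that $z\neq0$. Then $\|v\|_2<\|\bar u\|_2\le\sqrt C|y|$. Since $v\in\Ran L^*$, \eqref{eq:basic} also gives $\|v\|_\infty<\zeta$. Thus moving from $\bar u$ towards $v$ lowers the energy and enters the interior of $\cB$.

We restore the endpoint constraint by Lyusternik's classical argument. The $C^1$ map $(\theta,\eta)\mapsto G(\bar u-\theta z+L^*\eta)$ on $\R\times\R^d$ vanishes at the origin, where its partial derivatives are $-Dz=0$ and the invertible matrix $DL^*$. The implicit function theorem gives $\eta(\theta)=o(\theta)$ such that
\[
w_\theta:=(1-\theta)\bar u+\theta v+L^*\eta(\theta)\quad\text{satisfies}\quad G(w_\theta)=0 .
\]
For small $\theta>0$, the triangle inequality gives $\|w_\theta\|_\infty<\zeta$ and $\|w_\theta\|_2<\|\bar u\|_2$. Also $w_\theta\in\cF(C)$, because $\bar u$ is interior to $\cF(C)$. This contradicts the minimality of $\bar u$ on $\fF$. Hence $z=0$ and $\bar u=s$.\qed

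\begin{thebibliography}{10}

\bibitem{BP}
A.~Bressan and B.~Piccoli, \emph{Introduction to the Mathematical Theory of Control}, American Institute of Mathematical Sciences, Springfield, 2007.

\bibitem{Coron}
J.-M.~Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, American Mathematical Society, 2007.

\bibitem{DK}
E.~J.~Davison and E.~G.~Kunze, \emph{Some sufficient conditions for the global and local controllability of nonlinear time-varying systems}, SIAM J. Control, 8 (1970), pp.~489--497.

\bibitem{KHN}
R.~E.~Kalman, Y.~C.~Ho, and K.~S.~Narendra, \emph{Controllability of linear dynamical systems}, Contributions to Differential Equations, 1 (1963), pp.~189--213.

\bibitem{Lukes}
D.~L.~Lukes, \emph{Global controllability of nonlinear systems}, SIAM J. Control, 10 (1972), pp.~112--126.

\bibitem{TC}
C.~Tamekue and S.~Ching, \emph{Control analysis and synthesis for general control-affine systems}, arXiv:2503.05606; journal version in SIAM J. Control Optim., 64 (2026), pp.~3412--3442.

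\bibitem{TYC}
C.~Tamekue, Z.~Yu, and S.~Ching, \emph{Minimum-energy control for control-affine systems}, arXiv:2603.17933, 2026.

\bibitem{WL}
S.~Wang and J.-S.~Li, \emph{Fixed-endpoint optimal control of bilinear ensemble systems}, arXiv:1601.03329, 2016.

\bibitem{Wedin}
P.-\AA.~Wedin, \emph{Perturbation theory for pseudo-inverses}, BIT, 13 (1973), pp.~217--232.

\bibitem{YTCC}
Z.~Yu, C.~Tamekue, R.~Chen, and S.~Ching, \emph{Scalable iterative Gramian synthesis for control-affine systems}, arXiv:2605.19003, 2026.

\end{thebibliography}
\end{document}
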